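# Strictly Locally Testable Restarting Automata and Nondeterministic Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly locally testable restarting automata (SLT-R-automata) are a learnable model of analysis by reduction. They are known to accept all growing context-sensitive languages, and only context-sensitive languages. In this paper we show that strictly 2-testable restarting automata accept all of NLIN, the class of nondeterministic linear time on random access machines, and that every SLT-R-language belongs to NTIME($n\log n$). We also prove that every restarting automaton of polylogarithmic ambiguity is equivalent to a strictly 2-testable one, even if it has arbitrary regular constraints and reduces only a weight instead of the length.

## 1 Introduction

Analysis by reduction checks a sentence by shortening it repeatedly until a simple sentence remains. Restarting automata [9] formalize this process by local rewritings that are guarded by regular constraints. Mráz, Otto, and Plátek [12] restricted the constraints to strictly locally testable languages, so that they can be learnt from examples. Their main theorem is
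$$\mathsf{GCSL}\subset\mathcal L(\mathsf{SLT\text{-}R})\subseteq\mathsf{CSL},$$
where GCSL and CSL denote the growing context-sensitive and the context-sensitive languages. Hoffmann [7] placed another learnable type of restarting automaton between the same two classes.

More is known for automata with unrestricted regular constraints. They accept some NP-complete languages [10], and a window of size two suffices for them [16]. *Shrinking* restarting automata, which only have to reduce a weight, are equivalent to finite-change automata [11]. Hence they accept all of NTIME($n$) and can be simulated in deterministic linear space [2, 11]. A shrinking automaton may rewrite each symbol several times, while a length-reducing one makes at most $n$ steps altogether. Whether this makes a difference was left open in [11].

In this paper we improve both bounds from [12]. We prove that
$$\mathsf{NLIN}\subseteq\mathcal L(2\text{-}\mathsf{SLT\text{-}R})\subseteq\mathcal L(\mathsf{SLT\text{-}R})\subseteq\mathsf{NTIME}(n\log n),$$
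where NLIN is Grandjean's class [4, 5], which contains NTIME($n$). To our knowledge the first inclusion is new even for length-reducing automata with unrestricted constraints. Further, we show that neither weights nor general regular constraints give more than strictly 2-testable automata, provided that all but $O(n/\log^3 n)$ steps choose among polylogarithmically many positions. This settles the question from [11] for such automata, and in particular for deterministic ones. We do not obtain an exact characterization of $\mathcal L(\mathsf{SLT\text{-}R})$.

## 2 Definitions and notations

We write $\lambda$ for the empty word, $\subset$ for proper inclusion, and $n$ for the length of the input. Logarithms are binary. NTIME($t$) is the class of languages accepted by nondeterministic multitape Turing machines in time $O(t)$.

**Definition 1.** A *restarting automaton* $M=(\Sigma,\Gamma,I)$ has an input alphabet $\Sigma$, a working alphabet $\Gamma\supseteq\Sigma$, and a finite set $I$ of meta-instructions of two kinds:

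- $(E_l,x\to y,E_r)$, where $|x|>|y|$, reduces $u_1xu_2$ to $u_1yu_2$ if $u_1\in E_l$ and $u_2\in E_r$;
- $(E,\mathsf{Accept})$ accepts the words of $E$.

The *constraints* $E_l,E_r,E\subseteq\Gamma^*$ are regular. The language $L(M)$ consists of the words over $\Sigma$ that can be reduced to an accepted word in zero or more steps. For a *shrinking* automaton, the condition $|x|>|y|$ is replaced by $\varphi(x)>\varphi(y)$, where $\varphi$ is an additive weight function with a positive integer value on each letter.

**Definition 2 ([12]).** A language $L\subseteq\Gamma^*$ is *strictly $k$-testable* if there are $A,B,C\subseteq\Gamma^k$ such that
$$L\cap\Gamma^k\Gamma^*=(A\Gamma^*\cap\Gamma^*B)-\Gamma^+(\Gamma^k-C)\Gamma^+ .$$
A *$k$-SLT-R-automaton* is a restarting automaton in which all constraints are strictly $k$-testable and all left-hand sides $x$ satisfy $|x|\le k$. An *SLT-R-automaton* is a $k$-SLT-R-automaton for some $k$. The corresponding language classes are $\mathcal L(k\text{-}\mathsf{SLT\text{-}R})$ and $\mathcal L(\mathsf{SLT\text{-}R})$.

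A language is *local* if its nonempty words are specified by sets of permitted first letters, last letters, and factors of length two. Local languages are strictly 2-testable. For a letter $a$ and an alphabet $X$, the languages $\{a\}$, $X^*$, $aX^*$, and $X^*a$ are local. So are products of local languages over disjoint alphabets, and inverse images of local languages under letter-to-letter morphisms.

**Definition 3.** The *ambiguity* of a reduction step is the number of positions of the current word at which the meta-instruction used is applicable. A (shrinking) restarting automaton $M$ has *polylogarithmic ambiguity* if there is a constant $c$ such that every sufficiently long $w\in L(M)$ has an accepting computation in which at most $cn/\log^3n$ steps have ambiguity larger than $\log^c n$.

*Example 1.* Every step by $(a^*,aa\to b,b^*)$ has ambiguity 1. A step by $(\Gamma^*,ab\to\lambda,\Gamma^*)$ on the word $(ab)^j$ has ambiguity $j$.

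The class NLIN consists of the languages accepted in $O(n/\log n)$ steps by nondeterministic random access machines with addition, which read the input in blocks of $\Theta(\log n)$ letters and use integers of $O(\log n)$ bits. It contains NTIME($n$), as well as many NP-complete problems in their usual encodings [4, 5].

**Fact 1 ([1]).** *Every language in* NTIME($n$) *is the image of an intersection of three context-free languages under a letter-to-letter morphism.*

Our simulations pass through the following auxiliary model, a variant of the Turing machines with sorting from [5].

**Definition 4.** A *matching machine* is a nondeterministic multitape Turing machine with two write-only tapes. It makes an *assertion* by appending a nonempty list of *records* (nonempty binary strings) to each of these tapes. The assertion is true if the two lists are rearrangements of each other. A computation is *successful* if it accepts and all its assertions are true.

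A language $L$ belongs to MLIN if there is a matching machine such that no word outside $L$ has a successful computation, while every sufficiently long word in $L$ has one with $O(n)$ steps and $o(n)$ records.

## 3 Bounds for the class of SLT-R-languages

**Theorem 1.**
$$\mathsf{GCSL}\subset\mathsf{NTIME}(n)\subseteq\mathsf{NLIN}\subseteq\mathcal L(2\text{-}\mathsf{SLT\text{-}R})\subseteq\mathcal L(\mathsf{SLT\text{-}R})\subseteq\mathsf{NTIME}(n\log n)\cap\mathsf{CSL}.$$
*The bound* NTIME($n\log n$) *holds for all shrinking restarting automata.*

The proof takes four lemmas. The first is the well-known method of checking a memory by sorting [5, 6].

**Lemma 1.** *A matching machine running for $O(n)$ steps can use an initially empty random access memory with addresses of $O(\log n)$ bits. Reading or writing a string of length $k$ costs $O(k+\log n)$ steps and $O(1)$ records. In particular,* NLIN ⊆ MLIN.

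**Proof:** The machine guesses the result of each read. For each access it notes a record consisting of the address, a serial number, the kind of access, and the string. At the end it guesses a second list and asserts that this is a rearrangement of the first. In one pass it checks that the second list is sorted by address and serial number, and that each read returns the string last written to its address, or the empty string if there is none.

For a language in NLIN, the machine stores the input blocks in the memory and then simulates each step of the random access machine in time $O(\log n)$. □

**Lemma 2.** $\mathsf{MLIN}\subseteq\mathcal L(2\text{-}\mathsf{SLT\text{-}R})$.

**Proof:** Let $T$ be a matching machine for $L\subseteq\Sigma^*$ with time bound $cn$, where $c$ is an integer. Our automaton will turn the left half of its input into a program and the right half into a storage, and then run the program.

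*Codes.* Cut each record into blocks of $100c$ bits, of which the last may be shorter. Regard each block as one letter, with two flags telling whether it is *initial* and whether it is *final* in its record. Let $\Omega$ consist of these letters and a letter $\#$, which we treat as a one-letter record. A *code* of an output tape is the sequence of its lists, each followed by $\#$, and padded by any number of further letters $\#$.

Put $m=\lfloor(n-2)/80\rfloor$. For the computations provided by Definition 4, the unpadded codes have length at most $n/100+o(n)$. Hence there is an $n_0\ge82$ such that each $w\in L$ with $n\ge n_0$ has a successful computation of at most $cn$ steps whose two output tapes have codes of length exactly $m$.

Let $L'$ consist of the words
$$(\rho,u_1,v_1,y_1,d_1)\cdots(\rho,u_m,v_m,y_m,d_m),\qquad m\ge1,$$
with $\rho\in\Sigma^*$, $2\le|\rho|\le81$, $u_j,v_j\in\Sigma^{40}$, $y_j\in\Omega$, and $d_j\in(\Omega\cup\{\circ_1,\circ_2,\circ_3\})^4$, that satisfy two conditions:

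- $d_m\cdots d_1=\circ_1^m\circ_2^m\circ_3^m\,z$ for some $z\in\Omega^m$;
- on the input $w=\rho u_1\cdots u_mv_m\cdots v_1$, the machine $T$ has an accepting computation of at most $c|w|$ steps whose output tapes have the codes $y=y_1\cdots y_m$ and $z$.

The assertions are not required to be true here, so $L'\in\mathsf{NTIME}(n)$. By Fact 1, $L'$ is a letter-to-letter image of $L_1\cap L_2\cap L_3$, where the $L_i$ are context-free and do not contain $\lambda$.

For each $L_i$ there is a nondeterministic finite automaton that emits exactly two stack commands per letter, such that a word is in $L_i$ if and only if some accepting run emits a correct sequence of pushes and pops from the empty stack to the empty stack (cf. [13]). Indeed, take a grammar with rules of the forms $X\to aYZ$, $X\to aY$, and $X\to a$, and keep the leftmost nonterminal in the state.

- For $X\to aYZ$, push $Z$ twice and enter $Y$.
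- For $X\to aY$, push and pop a dummy symbol and enter $Y$.
- For $X\to a$, pop some $Z$ twice and enter $Z$. Alternatively, push and pop the dummy and enter a final state without outgoing transitions.

Let $Z_1,Z_2,Z_3$ be the three stack alphabets, taken to be disjoint.

*Storage and commands.* Let
$$D=\{\circ_1,\circ_2,\circ_3,\bullet,\dagger\}\cup Z_1\cup Z_2\cup Z_3\cup\Omega,\qquad G=D\cup\{f\}.$$
A *storage* is a sequence of *cells*, each consisting of a symbol of $D$ followed by some letters $f$. Initially each cell has four letters $f$. Executing a command with the change $a\to a'$ replaces one factor $aff$ by $a'$, subject to the following conditions.

| command | change | condition |
|---|---|---|
| push($e$), $e\in Z_i$ | $\circ_i\to e$ | no $\circ_i$ to the left |
| pop($e$), $e\in Z_i$ | $e\to\dagger$ | no symbol of $Z_i$ to the right |
| take($\#$) | $\#\to\bullet$ | no symbol of $\Omega$ to the left |
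| take($a$), $a\ne\#$ initial | $a\to\bullet$ | no $\#$ to the left |
| take($a$), $a$ not initial | $a\to\bullet$ | directly preceded by $\dagger$ |
| drop | $\bullet\to\dagger$ | none |

Thus each command has the form $(E,a\to a',E')$ with local languages $E,E'\subseteq G^*$ for the left and right context. The symbols of $Z_i$ in the storage, read from left to right, behave as a stack.

For codes $y,z$ of length $m$, the sequence take($y_1$), drop, …, take($y_m$), drop can be executed on the cells of $z$ if and only if corresponding lists of $y$ and $z$ are rearrangements of each other. To see this, we argue by induction that, whenever a record of $y$ begins, each record of $z$ is either untouched or entirely replaced by $\dagger$. Taking an initial letter opens an untouched record. From then on, the only non-initial letter directly preceded by $\dagger$ is the next letter of that record. Because of the flags, the two records end together, so they are equal. Finally, the conditions involving $\#$ say that any untouched record of the first unfinished list may be opened, but no other, and that the $\#$ of this list can be taken exactly when the list is used up.

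Form the product of the three finite automata and apply the letter-to-letter morphism to its input letters. Each transition $\tau$ of the resulting automaton reads a letter $(\rho,u,v,y_j,d)$ and emits six stack commands. We append take($y_j$) and drop, so that it emits eight commands. Call a run $\tau_1\cdots\tau_m$ *executable* if its $8m$ commands can be executed in order on the initial storage with the cell symbols $d_m\cdots d_1$.

An execution uses all $16m$ letters $f$, so every cell ends as $\dagger$ and all three stacks end empty. Hence an executable accepting run reads a word of $L'$, and its take commands show that the assertions of $T$ are true. Conversely, a successful computation with codes of length $m$ yields an executable accepting run. Therefore:

$(*)$ *Each executable accepting run describes a word $\rho u_1\cdots u_mv_m\cdots v_1\in L$, and each word in $L$ of length at least $n_0$ is described by such a run.*

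*The automaton.* Let $P$ consist of the commands and a symbol $\diamond$. For a transition $\tau$ with commands $\kappa_1,\dots,\kappa_8$, its *program word* is $\kappa_1\diamond\cdots\kappa_8\diamond\,\diamond^4$. Its *storage word* consists of the four initial cells for $d$. Both words have length 20.

For $\sigma=(\tau,j)$ with $1\le j\le20$, introduce symbols $[\sigma]_l$ and $[\sigma]_r$. They *stand for* the $j$-th symbol of the program word and the $j$-th symbol from the right of the storage word, respectively. These symbols form alphabets $\Gamma_l$ and $\Gamma_r$. Let $x_\sigma$ be the $j$-th pair of letters of $u$, and let $x'_\sigma$ be the $j$-th pair from the right of $v$.

Write $(\tau,j)\prec(\tau,j+1)$ for $j<20$, and $(\tau,20)\prec(\tau',1)$ if $\tau'$ starts in the state in which $\tau$ ends. We also use symbols $\langle\rho\rangle$ for $\rho\in\Sigma^*$ with $2\le|\rho|\le n_0$. The first group of meta-instructions is:

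1. $(\lambda,ab\to\langle ab\rangle,\Sigma^*)$ and $(\lambda,\langle\rho\rangle a\to\langle\rho a\rangle,\Sigma^*)$, for $a,b\in\Sigma$ and $|\rho|<n_0$;
2. $(\{\langle\rho\rangle\mid\rho\in L\}\cup\{w\in L\mid |w|\le1\},\mathsf{Accept})$;
3. $(\langle\rho\rangle,x_\sigma\to[\sigma]_l,\Sigma^*)$ and $(\langle\rho\rangle[\sigma]_l\Sigma^*,x'_\sigma\to[\sigma]_r,\lambda)$, where $\sigma=(\tau,1)$, and $\tau$ leaves the initial state reading a letter with first component $\rho$;
4. $(\langle\rho\rangle\Gamma_l^*[\sigma]_l,\ x_{\sigma'}\to[\sigma']_l,\ \Sigma^*[\sigma]_r\Gamma_r^*)$ and $(\langle\rho\rangle\Gamma_l^*[\sigma']_l\Sigma^*,\ x'_{\sigma'}\to[\sigma']_r,\ [\sigma]_r\Gamma_r^*)$, for $\sigma\prec\sigma'$;
5. $(\lambda,\langle\rho\rangle\to\lambda,\Gamma_l^*[\sigma]_l[\sigma]_r\Gamma_r^*)$, where $\sigma=(\tau,20)$ and $\tau$ ends in a final state.

Instructions 1 and 2 handle the words of length at most $n_0$. Instructions 3 and 4 must alternate between the two sides, since $\sigma\prec\sigma$ never holds. Thus the words obtainable by instruction 5 correspond exactly to the accepting runs $\tau_1\cdots\tau_m$ that describe the input. Such a word stands for the program words of $\tau_1,\dots,\tau_m$, followed by the storage words of $\tau_m,\dots,\tau_1$.

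In the second group, a symbol of $\Gamma_l\cup\Gamma_r$ is treated as the symbol it stands for, both in constraints and in left-hand sides. Let $\widehat D=\{\widehat a\mid a\in D\}$ be a new alphabet.

6. $(\kappa P^*E,\ af\to\widehat{a'},\ E')$, for each command $\kappa=(E,a\to a',E')$;
7. $(\lambda,\kappa\to\lambda,(P\cup G\cup\widehat D)^*)$, for each command $\kappa$;
8. $(\diamond(P\cup G)^*,\ \widehat af\to a,\ G^*)$, for $a\in D$;
9. $(\lambda,\diamond\to\lambda,(P\cup G)^*)$;
10. $(\dagger\dagger^*,\mathsf{Accept})$.

These instructions are applicable only after instruction 5. While a command is the first symbol, instruction 6 can be applied at most once, because it requires a word without hats. The following $\diamond$ cannot be deleted until instruction 8 has removed the hat. So each command, in its turn, is either executed once or skipped.

Acceptance requires that all $16m$ letters $f$ disappear, and there are only $8m$ commands. Hence no command is skipped in an accepting computation. Conversely, every execution of the commands leads to acceptance. By $(*)$, the automaton accepts exactly $L$. All constraints are local and all left-hand sides have length at most two. □

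For the upper bound we keep the tape cells in place. A *tape system* is a finite set of *rules* $(E,a\to a',E')$, where $a,a'$ are letters and $E,E'$ are regular, together with a regular set $F$ of accepting tapes. An application of a rule is called a *change*. Its ambiguity is defined as in Definition 3.

**Lemma 3.** *For each shrinking restarting automaton $M$ there are a tape system and a linear-time computable initial tape $\alpha(w)$ of length $O(n)$, such that $w\in L(M)$ if and only if $\alpha(w)$ can be changed into a tape in $F$. The two end cells are never changed. Each computation of $M$ is simulated by $O(n)$ changes. For each step of $M$, one change has the ambiguity of that step, and the others have ambiguity 1.*

**Proof:** Represent a letter $a$ by $a$ followed by $\varphi(a)-1$ fillers. Allow blanks anywhere, and add two end markers. The initial tape has no blanks. For $\iota=(E_l,x\to y,E_r)$ and $k=\varphi(x)$, introduce marks $(\iota,1),\dots,(\iota,k)$ and the following rules.

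- On a tape without marks, write $(\iota,1)$ in the first cell of an occurrence of $x$ at which $\iota$ is applicable.
- If the rightmost mark is $(\iota,j)$ with $j<k$, write $(\iota,j+1)$ in the next non-blank cell.
- If $(\iota,k)$ is present, replace the leftmost mark $(\iota,j)$ by the $j$-th symbol of the representation of $y$, padded with blanks to length $k$.

All these conditions are regular. After the first change, the remaining $2k-1$ changes are forced, and together they simulate one step. Let $F$ consist of the unmarked representations of the words that $M$ accepts directly. Finally, $M$ makes at most $\varphi(w)=O(n)$ steps. □

Fix such a tape system. For a rule $\gamma$ and words $x,x'$, consider the language of all $u$ such that $\gamma$ is applicable to $xux'$ at a position inside $u$. These languages are regular. There are finitely many of them, as they depend only on the classes of $x$ and $x'$ in the syntactic monoids of the constraints. Let $h$ be a morphism onto a finite monoid $H$ that recognizes all of them, all constraints, and $F$. We call $h(u)$ the *value* of $u$.

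A *history* is a sequence
$$\eta=(e_0;(l_1,e_1,r_1),\dots,(l_k,e_k,r_k))$$
over $H$. It has the *initial value* $e_0$ and $|\eta|=k$ *entries*. A word $u$ *realizes* $\eta$, ending with $u'$, if there are words $u=u_0,\dots,u_k=u'$ with $h(u_j)=e_j$, such that $u_j$ arises from $u_{j-1}$ by a change that is permitted between words of values $l_j$ and $r_j$. We may cut a history into consecutive *stretches*, each starting with the last value of its predecessor.

A history is *accepting* if all $l_j$ and $r_j$ are 1 and its last value is in $h(F)$. Thus $w\in L(M)$ if and only if $\alpha(w)$ realizes an accepting history. Every computation *induces* a history on each interval of the tape during each period of time.

We call $\eta$ a *product* of $\eta_1,\dots,\eta_g$ if its initial value is the product of their initial values, and its entries can be assigned to the indices $1,\dots,g$ as follows. Go through $\eta$, keeping current values $c_1,\dots,c_g$, which start as the initial values. If $(l,e,r)$ is assigned to $j$, then the next unused entry of $\eta_j$ has the form
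$$(l\,c_1\cdots c_{j-1},\ e',\ c_{j+1}\cdots c_g\,r).$$
Its value $e'$ becomes the new $c_j$, and then $e=c_1\cdots c_g$ must hold. At the end all entries must have been used. Three properties are immediate from this definition.

- **(P1)** If each $u_j$ realizes $\eta_j$, then $u_1\cdots u_g$ realizes every product of $\eta_1,\dots,\eta_g$, by interleaving the same changes.
- **(P2)** The history induced on an interval is a product of the histories induced on the parts of any partition of it into intervals.
- **(P3)** For any division of $\eta_1,\dots,\eta_g$ into consecutive groups, their products are exactly the products of products of the groups.

**Lemma 4.** *If $M$ is a shrinking restarting automaton, then $L(M)\in\mathsf{NTIME}(n\log n)$.*

**Proof:** For each cell of $\alpha(w)$, guess a sequence of changes and write down the history it realizes, with $O(n)$ entries in total. Then replace neighbouring histories in pairs by guessed products. A product of two histories is verified by one simultaneous scan of the three sequences, so such a round takes time $O(n)$. After $O(\log n)$ rounds one history remains. Accept if it is accepting. This is sound by (P1), and complete by (P2) and Lemma 3. □

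**Proof of Theorem 1:** Growing context-sensitive languages are accepted by shrinking two-pushdown automata [3], which run in linear time. The language $\{w\#w\mid w\in\{a,b\}^*\}$ is in NTIME($n$) but not in GCSL [3, 12]. The inclusion NTIME($n$) ⊆ NLIN is from [4, 5], and the inclusion in CSL is from [12]. The rest follows from Lemmas 1, 2, and 4. □

The value 2 in Theorem 1 is optimal, as no 1-SLT-R-automaton accepts $(aa)^*$. Such an automaton can only delete single letters, so it would have to accept $aa$ directly. But a strictly 1-testable language that contains $aa$ also contains $a$.

## 4 Simulation of automata of small ambiguity

For automata of small ambiguity, the $O(\log n)$ rounds of Lemma 4 can be replaced by a constant number of rounds of a matching machine.

**Theorem 2.** *If a shrinking restarting automaton $M$ with arbitrary regular constraints has polylogarithmic ambiguity, then $L(M)\in\mathcal L(2\text{-}\mathsf{SLT\text{-}R})$.*

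By Lemma 2, it suffices to show that $L(M)\in\mathsf{MLIN}$. We keep the tape system and the monoid $H$ from Section 3. Throughout, $n$ is sufficiently large and $\ell=\lceil\log n\rceil$. We first show that short histories can be tested quickly, using table look-up as in [8].

**Lemma 5.** *Let $c'$ be a constant. After a preprocessing of $o(n)$ steps, a matching machine can verify*

(a) *that $\eta$ is a product of $\eta_1,\dots,\eta_g$, in time $O(|\eta|+g\ell)$, if $|\eta|+g\le\ell^{c'}$;*

(b) *that $u$ realizes $\eta$ ending with $u'$, in time $O(|u|+|\eta|+\ell)$, if $|u|+|\eta|\le\ell^{c'}$.*

*In both cases the number of records is at most the time bound divided by $\sqrt\ell$, up to a constant factor.*

**Proof:** Let $W=\lceil\sqrt\ell\,\rceil$ and $\beta=\lfloor\delta\ell\rfloor$, for a constant $\delta>0$. Instances of (a) with $g\le W$ and $|\eta|=\sum|\eta_j|\le\beta$ have encodings of $O(\beta)$ bits. So do instances of (b) with $|u|,|\eta|\le\beta$. Both kinds are decidable in nondeterministic space $O(\beta)$, and hence in deterministic time $2^{O(\beta)}$. For small enough $\delta$, all answers can be computed and stored in the memory of Lemma 1 in time $O(\sqrt n)$.

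Consider (a) with $g\le W$. Cut $\eta$ into $O(|\eta|/\beta+1)$ stretches of at most $\beta$ entries. For each of them, guess the corresponding $g$ stretches of $\eta_1,\dots,\eta_g$ and consult the table. Write each guessed stretch as a record whose key consists of its index $j$ and the number of the stretch. The keys have $O(\log\ell)$ bits. Guess the sorted list, assert that it is a rearrangement, and check in one pass that it is sorted and that the stretches fit together to give $\eta_1,\dots,\eta_g$.

Since $W\log\ell=O(\beta)$, this takes time $O(|\eta|+\ell)$ and $O(|\eta|/\sqrt\ell+\sqrt\ell)$ records. For larger $g$, use (P3) and guess the intermediate products in a $W$-ary tree. This tree has constant depth and $O(g)$ nodes, and the histories on each level have $|\eta|$ entries in total.

For (b), cut $u$ into $O(|u|/\beta+1)$ blocks of at most $\beta$ cells and guess their histories. Verify each of these with the table, stretch by stretch, guessing the intermediate contents of the block. Then apply (a). □

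Now fix an accepting computation on $w\in L(M)$ as in Definition 3, and simulate it according to Lemma 3. Let $p_1,\dots,p_N$ be the positions changed. Then $N=O(n)$, and we may assume $N\ge1$, since $\alpha(w)\in F$ can be tested directly. Let $b$ be a power of $\ell$, with an exponent depending only on $M$, such that only $O(n/\ell^3)$ changes have ambiguity larger than $b$. We call these changes *exceptional*. Put $d=|H|$.

The next lemma shows that the other changes occur close to known positions, on each of $d$ scales. The rank used in its proof comes from the proofs of Simon's factorization forest theorem [17].

**Lemma 6.** *There are sets of positions $S_i(t)$, for $0\le i\le d$ and $1\le t\le N$, with the following properties.*

(i) *$p_t\in S_i(t)$, the set $S_0(t)$ contains all positions, and $|S_d(t)|\le3$.*

(ii) *$S_i(t)\subseteq S_i(t-1)\cup\{p_t\}$ for $t>1$.*

(iii) *If $t>1$, $i<d$, and change $t$ is not exceptional, then there is a $q\in S_{i+1}(t-1)$ such that at most $2b$ elements of $S_i(t)$ lie strictly between $q$ and $p_t$.*

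**Proof:** Define the *rank* of a word $u$ as $|H|-|H\,h(u)\,H|$. It lies between 0 and $d-1$, and the rank of a factor is at most that of the whole word.

*Claim.* Let $zyv$ be a factor of a tape, where $z$, $v$, and $zyv$ have the same rank. If a rule is applicable inside $y$, then it is also applicable inside $z$.

Let $Z,Y,V$ be the values of $z,y,v$. The elements $Z$, $V$, and $ZYV$ generate the same two-sided ideal. By the stability of finite monoids [14], there are $\mu,\nu\in H$ with $Z=ZYV\mu$ and $V=\nu ZYV$. Choose a word $x$ of value $V\mu$. Then $h(zyx)=Z$ and
$$h(xyv)=V\mu YV=\nu(ZYV\mu)YV=\nu ZYV=V.$$
Replace $z$ by $zyx$ on the tape. The new copy of $y$ has the same left context as the original one had, and its right context has the same value. So the rule is applicable inside $zyx$. Since $h(zyx)=h(z)$, the choice of $h$ implies that it is applicable inside $z$ on the original tape. This proves the claim.

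For $i\ge1$, an *$i$-cut* of a tape is a set of positions, including both ends, such that each factor strictly between two consecutive members has rank less than $i$. The set of all positions is an $i$-cut. Let $C_i(0)$ be an inclusion-minimal $i$-cut of $\alpha(w)$. Inductively,
$$S_i(t)=C_i(t-1)\cup\{p_t\}$$
is an $i$-cut of the tape after change $t$, and we let $C_i(t)$ be a minimal $i$-cut contained in it. Let $C_0(t)$ and $S_0(t)$ consist of all positions. As $C_d(t)$ consists of the two ends, (i) and (ii) hold.

By minimality, for any three consecutive members of $C_i(t)$, the factor strictly between the outer two has rank at least $i$. For $i=0$ this is trivial.

For (iii), consider the tape before change $t$. If $p_t\in C_{i+1}(t-1)$, take $q=p_t$. Otherwise let $q<p_t<q'$ be its neighbours in $C_{i+1}(t-1)$. The factor between them has rank at most $i$. If at most two members of $C_i(t-1)$ lie strictly between $p_t$ and $q'$, then $q'$ has the required property.

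Otherwise a factor $v$ of rank $i$ lies between $p_t$ and $q'$. Suppose that $2b+1$ members of $C_i(t-1)$ lie strictly between $q$ and $p_t$. They enclose $b$ disjoint factors $z$ of rank $i$. By the claim, the rule of change $t$ is applicable inside each of them, as well as at $p_t$. Its ambiguity then exceeds $b$, a contradiction. Hence $q$ has the required property. □

We next group the cells into intervals that change rarely, sampling boundaries as in a skip list [15]. Put
$$\theta=b\ell^3,\qquad K=3\theta\ell,\qquad s=\theta\ell^3 .$$
All partitions below are partitions of the tape into intervals. Given partitions $\Pi_i(t)$, call a part of $\Pi_i(t)$ *active* if it meets $S_i(t)$. A *spell* of level $i$ is an interval together with a maximal period during which it is an active part of $\Pi_i$.

**Lemma 7.** *There are partitions $\Pi_i(t)$, for $0\le i\le d+1$ and $1\le t\le N$, such that $\Pi_0(t)$ consists of the single cells, $\Pi_{d+1}(t)$ has one part, and the following holds.*

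(i) *For $i\le d$, the partition $\Pi_i(t)$ refines $\Pi_{i+1}(t)$, and each part of $\Pi_{i+1}(t)$ contains at most $K$ active parts of $\Pi_i(t)$.*

(ii) *Each level $1\le i\le d$ has $O(n/\ell^3)$ spells.*

(iii) *$\Pi_1$ does not depend on $t$ and has $O(n/\theta)$ parts. For $i\ge2$, the initial boundaries of $\Pi_i$ and all later insertions and deletions of boundaries number $O(n/s)$ in total.*

**Proof:** Suppose that $\Pi_i$ is fixed, where $i<d$, and that it has $B_i$ spells. Choose each spell independently with probability $1/\theta$. Let the boundaries of $\Pi_{i+1}(t)$ be the left boundaries of the chosen spells that are current at time $t$. Then $\Pi_i(t)$ refines $\Pi_{i+1}(t)$.

Given $K$ consecutive active parts at a given time, the probability that none of them is chosen is at most $e^{-K/\theta}\le n^{-3}$. There are $O(n^2)$ such sequences. Hence (i) holds for this $i$ with probability $1-o(1)$.

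Let $Y$ be the number of chosen spells. Its expectation is $B_i/\theta$, and each chosen spell accounts for at most one insertion and one deletion of a boundary.

Let $X$ count the non-exceptional times $t>1$ at which a boundary of $\Pi_{i+1}(t)$ separates $p_t$ from the position $q$ of Lemma 6(iii). Such a boundary is the left boundary of an active part of $\Pi_i(t)$ that either lies strictly between the two positions or contains the larger one. There are at most $2b+1$ such parts. So the expectation of $X$ is at most $(2b+1)N/\theta=O(n/\ell^3)$.

By Markov's inequality, we can fix a choice for which (i) holds and $X$ and $Y$ are at most three times their expectations.

Only $O(Y+1)$ spells of level $i+1$ begin at time 1 or with the creation of their interval. Any other spell begins at a time $t$ when an existing inactive part becomes active. By Lemma 6(ii), this part contains $p_t$. If change $t$ is not exceptional, the part does not contain $q\in S_{i+1}(t-1)$, so $t$ is counted by $X$. Consequently
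$$B_{i+1}=O(B_i/\theta+n/\ell^3).$$

The spells of level 0 are the $O(n)$ cells, and each lasts for the whole computation. Thus $\Pi_1$ is constant, and (ii) and (iii) follow by induction. For $i=d$, property (i) follows from $|S_d(t)|\le3$. □

**Proof of Theorem 2:** A *plan* is a sequence of partitions, each obtained from the previous one by inserting or deleting one boundary, together with a history for each box. Here a *box* is an interval together with a maximal run of consecutive partitions that contain it.

A plan is *valid* if we can go through its partitions in order, starting with the tape $\alpha(w)$, and let each box realize its history during its lifetime. Each box starts from the content that its interval has when the box is created. Boxes that exist at the same time are disjoint, and each history specifies its own contexts. So validity does not depend on how the changes in different boxes are interleaved.

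We store histories in the memory of Lemma 1, as linked lists of blocks of $\ell$ entries. Reading or appending $k$ entries then costs $O(k+\ell)$ steps.

*The machine.* The machine first guesses a partition into intervals of at most $K$ cells, and a history for each interval. It verifies these by Lemma 5(b), in stretches of at most $s$ entries. This gives a valid plan with a single partition. It then performs the following *coarsening* $d$ times. It accepts if the final plan has the whole tape as its only box, and the history of this box is accepting.

A coarsening reads an old plan and writes a new one. It maintains the current old partition and, for each part, the unread rest of its history and its current value. Some boundaries of this partition are *selected*, and they define the current new partition. Whenever a new box is created, its initial value is computed as the product of the current values of the old parts inside it. After guessing the initial selection, the machine repeats the following operations in a guessed order, until the old plan has been read completely.

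1. Perform the next boundary change of the old plan. This requires that the boundary is not selected, and that the histories of the boxes that end have been read completely.
2. Select or unselect a boundary of the current old partition.
3. Process a *batch*. Choose a new part $J$ and old parts $J_1,\dots,J_g$ inside it, from left to right, where $1\le g\le s$. Read further entries of their histories, at most $s$ in total. Give each of the $g+1$ remaining, possibly empty, subintervals of $J$ a history without entries, whose value is the product of the current values inside it. Guess a product of these $2g+1$ histories, verify it by Lemma 5(a), and append its entries to the history of $J$.

The current values are kept in a balanced binary tree over the tape positions. The leaf at the left end of a part holds its value, the other leaves hold 1, and each inner node holds the product of its children. An empty memory cell stands for 1. An update or a product over an interval needs $O(\ell)$ memory accesses, and thus time $O(\ell^2)$. Hence each initial part and each operation 1 or 2 costs $O(\ell^2)$, while a batch of $k$ entries costs $O(k+g\ell^2)$.

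*Soundness.* Suppose that the old plan is valid. Carry out the changes of each old box at the moments when the corresponding entries are read, in the order given by the products. The stored current values are then the actual values of the parts. By (P1), each batch lets $J$ realize the stretch appended to its history. During the lifetime of a new box, all changes in its interval come from its own batches. So the new plan is valid. By induction, a successful computation shows that $\alpha(w)$ realizes an accepting history, that is, $w\in L(M)$.

*Completeness.* Let $w\in L(M)$, and take the partitions from Lemma 7. The *plan of level $i$* passes from $\Pi_i(t-1)$ to $\Pi_i(t)$ by first deleting and then inserting boundaries, one at a time. Its histories are those induced by the computation, where change $t$ takes place in $\Pi_i(t)$. By Lemma 7(iii), every level $i\ge1$ has $O(n/\ell^3)$ boxes.

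The parts of $\Pi_1$ have at most $K\le s$ cells. Verifying their histories takes $O(N/s+n/\theta)$ applications of Lemma 5(b), at most one of which per part has fewer than $s$ entries. The total time for the plan of level 1 is therefore $O(n)$.

It remains to coarsen level $i$ to level $i+1$ in time $O(n)$, for $1\le i\le d$. Divide the changes in each box of level $i+1$ greedily into consecutive batches. A batch may contain at most $s$ changes, and no boundary of $\Pi_i$ inside the box may be inserted or deleted between its first and last change. Then, for $t=1,\dots,N$, proceed as follows, omitting the first three actions for $t=1$:

- unselect the boundaries that disappear from $\Pi_{i+1}$;
- pass from $\Pi_i(t-1)$ to $\Pi_i(t)$;
- select the boundaries that appear in $\Pi_{i+1}$;
- process the batch that begins with change $t$, if there is one.

If an old or new box ends or begins at time $t$, then no batch in its interval contains both a change before $t$ and a change from $t$ on. So the conditions of operation 1 are met, and new boxes receive their induced initial values. By (P2), the induced histories can be guessed as the products. This yields the plan of level $i+1$.

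A batch ends when it has $s$ changes, when its box ends, or because of a boundary change in $\Pi_i$. By Lemma 7(iii), there are $O(n/s)$ batches.

An old part is active whenever it is changed. So each old part used in a batch is either one of the at most $K$ parts that are active when the batch begins, or it has a spell that begins during the batch. Each spell is counted for at most one batch in this way. Hence the numbers $g$ of all batches add up to
$$K\cdot O(n/s)+O(n/\ell^3)=O(n/\ell^2).$$
The coarsening therefore takes time $O(N)+O(\ell^2)\cdot O(n/\ell^2)=O(n)$.

The plan of level $d+1$ has a single box, and its history is accepting. As $d$ is constant, the whole computation takes $O(n)$ steps. By Lemmas 1 and 5, it uses $O(n/\sqrt\ell)=o(n)$ records. Thus $L(M)\in\mathsf{MLIN}$, and Lemma 2 completes the proof. □

## 5 Conclusions

The restriction to strictly locally testable constraints costs less than the bounds from [12] suggest.

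1. The class $\mathcal L(\mathsf{SLT\text{-}R})$ lies between NTIME($n$) and NTIME($n\log n$). Its lower bound extends to NLIN and is attained already for $k=2$.
2. Every shrinking restarting automaton of polylogarithmic ambiguity has an equivalent length-reducing, strictly 2-testable automaton. In general the latter is nondeterministic and uses auxiliary symbols.
3. Without any assumption on ambiguity, the same holds after padding. If $M$ is a shrinking restarting automaton, then padding each word of $L(M)$ from length $n$ to length $\Theta(n\log n)$ with a new letter gives a language in NTIME($n$), and hence in $\mathcal L(2\text{-}\mathsf{SLT\text{-}R})$.

We leave open whether the assumption on ambiguity can be removed from Theorem 2. If it can, then 2-SLT-R-automata, general restarting automata, and finite-change automata all accept the same languages.
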